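# Walking Through Waypoints with Odd Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Waypoint Routing Problem asks for a shortest walk between two vertices of a graph that visits a given set of waypoints and respects edge capacities. Akhoondian Amiri, Foerster, and Schmid solved it in time $n^{O(\mathrm{tw}^2)}$ on $n$-vertex graphs of treewidth $\mathrm{tw}$ with polynomially bounded costs. We give a short proof of their theorem, with the bound $n^{O(\mathrm{tw})}$. The walker carries an odd load and drops two units at every waypoint. Conservation of this one integer flow enforces both the connectivity and the degree parities of a walk. The optimal length is then one coefficient of a product with one factor per edge, and the distributive law computes it. Faster algorithms are known; our contribution is the simplicity of the proof.

## 1 Introduction

What must an algorithm remember about a walk at a small separator? The natural answer is: how the pieces of the walk are connected to each other. Earlier algorithms for routing through waypoints on graphs of bounded treewidth store such information, and much of their analysis shows that it is updated correctly.

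We show that one number per separator vertex suffices, and that these numbers are simply added when partial solutions are combined.

### 1.1 Model

Let $\mathbb N=\{0,1,2,\dots\}$. An instance of the *Waypoint Routing Problem* (WRP) consists of:

1. a simple, connected, undirected graph $G=(V,E)$ with $n\ge2$ vertices, capacities $c\colon E\to\mathbb N$, and costs $\omega\colon E\to\mathbb N$;
2. vertices $s,t\in V$, possibly equal;
3. a set $\mathscr W\subseteq V$ of $k$ waypoints.

A *route* is a walk from $s$ to $t$ that visits all waypoints, in any order, and traverses each edge $e$ at most $c(e)$ times. Its *length* is the total cost of its edges, counted with multiplicity. The task is to return a shortest route or to report that there is no route.

We count an addition or comparison of numbers as one step. Every finite cost we compute is at most $(n+1)\sum_e\omega(e)$. For polynomially bounded costs, as assumed in [2], this convention therefore does not affect our bounds. For arbitrary costs it hides a factor polynomial in the input length.

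**Remark I: Reduction to Paths.** Cut a route at the first visit of each waypoint. In each of the $k+1$ pieces, delete closed subwalks until a path remains, possibly without edges. No waypoint is lost, and no edge is traversed more often than before. Hence it suffices to consider routes made of paths $P_0,\dots,P_k$, where $P_i$ leads from $w_i$ to $w_{i+1}$, with $w_0=s$, $w_{k+1}=t$, and $\{w_1,\dots,w_k\}=\mathscr W$. This is the form in which [2] describes routes.

### 1.2 Our Contributions

1. **A Short Proof for Bounded Treewidth.** We solve WRP deterministically in time $n^{O(\mathrm{tw})}$, for any number of waypoints (Theorem 1). This implies the main theorem of [2]. The algorithm never tracks or tests connectivity. It works on the unmodified graph, with no reduction to $s=t$ and no duplicated edges. It applies one rule at every node of an arbitrary tree decomposition, so there are no node types to distinguish. We use only two outside results: Euler's theorem and an algorithm for finding a tree decomposition.

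2. **The Same Proof for Directed Graphs.** Replacing parity by a larger modulus gives the same bound on directed graphs, in terms of the treewidth of the underlying graph (Theorem 2). This reproves a result of Blažej et al. [4].

### 1.3 A Practical Motivation

WRP was proposed in [2] as a model for traffic that must pass network functions, such as firewalls, over links of limited bandwidth. Our algorithm for this task is easy to implement: given a tree decomposition, it only needs polynomial multiplication and a routine for Euler trails.

### 1.4 Related Work

Akhoondian Amiri, Foerster, and Schmid [2] first reduce WRP to closed walks and unit capacities. They prove a lemma on rearranging Eulerian walks at a separator, and they compute signatures of partial walks separately for leaf, forget, introduce, and join nodes.

Schierreich and Suchý [12] improved the running time to $2^{O(\mathrm{tw})}n$. After similar reductions, they search for a connected Eulerian subgraph. Their dynamic program records the used vertices of a bag, their degree parities, and their partition into components. It prunes the partitions by the rank-based method of Bodlaender et al. [5]. With the pruning omitted, this is the simplest earlier proof known to us, but it still has to maintain partitions through each node type of a nice tree decomposition. Döring et al. [6] extend the approach to several vehicles. Both algorithms are fixed-parameter tractable in the treewidth, whereas ours is not.

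Dynamic programs with running time $n^{O(\mathrm{tw})}$ are also known for closed routes in directed graphs [4] and for flows that are explicitly required to be connected [11].

The idea of certifying connectivity by delivering a commodity is due to Gavish and Graves [8]. Letchford, Nasiri, and Theis [10] adapted it to closed walks through a subset of the vertices, and their formulation is the closest to ours. It has separate variables for traversals and for the commodity, conservation equations for each, and inequalities linking the two. Our observation is that odd loads make the commodity alone sufficient. We are not aware of an earlier use of this encoding.

Our algorithmic step is classical variable elimination [3] over a semiring [1]. Ganian, Ordyniak, and Ramanujan [7] similarly exploit bounded partial sums in integer programs of bounded incidence treewidth. We prove the version we need in full.

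### 1.5 Paper Organization

Section 2 contains the entire proof of the main theorem. Section 3 adapts it to directed graphs, and Section 4 concludes.

## 2 Walking with Odd Loads on Bounded Treewidth

**Theorem 1.** *WRP on $n$-vertex graphs of treewidth $\mathrm{tw}$ can be solved deterministically in $n^{O(\mathrm{tw})}$ steps.*

**Corollary 1** ([2]). *WRP with polynomially bounded costs can be solved in time $n^{O(\mathrm{tw}^2)}$, and hence in polynomial time on graphs of bounded treewidth.*

**Overview.** After recalling tree decompositions (§2.1), we show that shortest routes correspond to cheapest flows for suitable edge prices (§2.2). We then compute a cheapest flow for arbitrary edge prices (§2.3) and combine the two steps (§2.4).

### 2.1 Treewidth Preliminaries

A *tree decomposition* of $G$ is a tree $T$ with a *bag* $X_z\subseteq V$ at each node $z$, subject to two conditions. Both ends of every edge lie in a common bag, and for every vertex, the nodes whose bags contain it form a nonempty subtree. The *width* is $\max_z|X_z|-1$, and $\mathrm{tw}$ is the least possible width. Since $G$ has an edge, $\mathrm{tw}\ge1$.

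Given $G$ and an integer $j$, Korhonen's algorithm [9] either finds a tree decomposition of width at most $2j+1$ or reports that $\mathrm{tw}>j$, in time $2^{O(j)}n$.

### 2.2 Routes as Flows

Orient the edges of $G$ arbitrarily. A *flow* is any function $f\colon E\to\mathbb Z$, where negative values run against the orientation. Its *net inflow* $\partial f\in\mathbb Z^V$ is given by
$$\partial f(v)=\sum_{e\text{ enters }v}f(e)-\sum_{e\text{ leaves }v}f(e).$$

Let the walker leave $s$ with $2k+1$ units, drop two at each waypoint, and bring the last one to $t$. Writing $\mathbf 1$ for indicator vectors, we obtain the *demand*
$$d=2\cdot\mathbf 1_{\mathscr W}+\mathbf 1_t-(2k+1)\mathbf 1_s .$$

Since the load is always odd, the number of traversals needed to move a net amount $x$ across an edge is at least
$$\mu(x)=\begin{cases}0&\text{if }x=0,\\ 1&\text{if }x\text{ is odd},\\ 2&\text{otherwise.}\end{cases}$$
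Accordingly, we define the *price* of $x$ on an edge $e$, and the price of a flow, by
$$\gamma_e(x)=\begin{cases}\mu(x)\,\omega(e)&\text{if }\mu(x)\le c(e),\\ \infty&\text{otherwise,}\end{cases}\qquad\quad \gamma(f)=\sum_{e\in E}\gamma_e(f(e)).$$

For example, the route $s,v,w,v,t$ with the single waypoint $w$ moves net amounts $3,2,1$ across the edges $sv,vw,vt$. From these, $\mu$ recovers the traversal counts $1,2,1$.

**Lemma 1 (Routes to flows).** *If there is a route of length $\ell$, then there is a flow $f$ with $\partial f=d$, $\gamma(f)\le\ell$, and $|f(e)|\le(k+1)^2$ for all $e\in E$.*

*Proof.* Take the paths $P_0,\dots,P_k$ of Remark I. Send $2(k-i)+1$ units along $P_i$, and let $f$ be the sum of these flows. Then
$$\partial f=\sum_{i=0}^k\bigl(2(k-i)+1\bigr)\bigl(\mathbf 1_{w_{i+1}}-\mathbf 1_{w_i}\bigr)=d,$$
and $|f(e)|\le1+3+\dots+(2k+1)=(k+1)^2$.

If exactly $j$ of the paths use $e$, then $f(e)$ is a sum of $j$ odd integers. Thus $\mu(f(e))\le j\le c(e)$, and so $\gamma_e(f(e))\le j\,\omega(e)$. Summing over all edges gives $\gamma(f)\le\ell$. ∎

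**Lemma 2 (Flows to routes).** *From a flow $f$ with $\partial f=d$ and $\gamma(f)<\infty$, one can construct a route of length at most $\gamma(f)$ in polynomial time.*

*Proof.* Let $H$ be the undirected multigraph on $V$ with $\mu(f(e))\le c(e)$ copies of each edge $e$. Its total cost is $\gamma(f)$.

*Connectivity.* Let $U$ be the set of vertices outside the component of $s$ in $H$. Every edge of $G$ between $U$ and $V\setminus U$ has flow zero, and $s\notin U$. Therefore
$$0=\sum_{v\in U}\partial f(v)=\sum_{v\in U}d(v)=2\,|U\cap\mathscr W|+|U\cap\{t\}|.$$
So the component of $s$ contains $t$ and every waypoint.

*Parity.* Since $\mu(x)\equiv x\equiv-x\pmod 2$, every vertex $v$ satisfies
$$\deg_H(v)\equiv\partial f(v)=d(v)\equiv\mathbf 1_s(v)+\mathbf 1_t(v)\pmod 2.$$
So all degrees are even if $s=t$, and otherwise exactly $s$ and $t$ have odd degree.

By Euler's theorem, there is a walk from $s$ to $t$ that uses each edge of the component of $s$ exactly once, and it can be found in polynomial time. This walk is the desired route. ∎

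### 2.3 Multiplying Along the Tree Decomposition

The remaining step no longer involves walks, and it works for any prices and any demand.

**Lemma 3 (Cheapest flows).** *Let $L\ge1$ be an integer, let $d\in\mathbb Z^V$, and let $\gamma_e\colon\{-L,\dots,L\}\to\mathbb N\cup\{\infty\}$, for $e\in E$, be arbitrary prices. Suppose a tree decomposition of $G$ with $N$ nodes and width $\tau$ is given. Then in $N\cdot(nL)^{O(\tau)}$ steps one can find a cheapest flow $f\colon E\to\{-L,\dots,L\}$ with $\partial f=d$, or report that no such flow has finite price.*

*Proof.* We use formal Laurent polynomials in variables $y_v$, $v\in V$, over the commutative semiring $(\mathbb N\cup\{\infty\},\min,+)$. Concretely, a term is $a\,y^b$, where $a$ is a price, $b\in\mathbb Z^V$, and $y^b=\prod_v y_v^{b(v)}$. Terms are multiplied by adding their prices and adding their exponents. Among terms with equal exponents, one cheapest is kept. A missing term has price $\infty$.

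For an edge $e$ oriented from $u$ to $v$, put
$$p_e=\sum_{x=-L}^{L}\gamma_e(x)\;y_u^{-x}\,y_v^{x}.$$
Choosing one term from each $p_e$ means choosing a flow $f$, and the chosen terms multiply to $\gamma(f)\,y^{\partial f}$. Hence **the optimal price is the coefficient of $y^d$ in $\prod_{e\in E}p_e$.**

Let $C_v(p)$ be the polynomial obtained from $p$ by keeping the terms in which $y_v$ has exponent $d(v)$ and erasing $y_v$ from them. Applying every $C_v$ once, in any order, extracts the coefficient of $y^d$. By distributivity,
$$C_v(pq)=C_v(p)\,q\qquad\text{whenever }y_v\text{ does not occur in }q.\tag{1}$$

> **Algorithm 1.** Store each $p_e$ at one node whose bag contains both ends of $e$. Then repeat until no node remains:
>
> 1. Pick a node $z$ with at most one remaining neighbor, and multiply the polynomials stored at $z$. (The empty product is $0\,y^0$.)
> 2. Apply $C_v$ for every $v\in X_z$ that lies in no other remaining bag.
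> 3. Store the result at the neighbor of $z$, or output it if there is none. Delete $z$.

*Correctness.* A polynomial stored at a node contains only variables of that node's bag. This holds initially. Step 3 preserves it, because a vertex of $X_z$ that lies in another remaining bag also lies in the bag of the neighbor of $z$.

Consequently, when Step 2 applies $C_v$, no polynomial at another node contains $y_v$. By (1), the effect is to apply $C_v$ to the product of all stored polynomials. This product starts as $\prod_e p_e$. Each $C_v$ is applied exactly once, when the last bag containing $v$ is deleted. So the output is the coefficient of $y^d$.

Every term that arises comes from a choice of flow values on some set of edges, and we record this choice with the term. If the output is finite, its record is an optimal flow.

*Running time.* Every polynomial that arises has at most $\tau+1$ variables, with exponents of absolute value at most $|E|L\le n^2L$. It therefore has at most $(2n^2L+1)^{\tau+1}$ terms. We perform $n$ extractions and at most $|E|+N$ multiplications, each multiplication by trying all pairs of terms. This takes $N\cdot(nL)^{O(\tau)}$ steps. ∎

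### 2.4 Putting it All Together

*Proof of Theorem 1.* Run Korhonen's algorithm for $j=1,2,\dots$ until it succeeds. This takes time $2^{O(\mathrm{tw})}n$ and gives a tree decomposition of width at most $2\,\mathrm{tw}+1$, whose number of nodes is bounded by that time.

Apply Lemma 3 to the demand and prices of §2.2, with $L=(k+1)^2\le(n+1)^2$. This takes $n^{O(\mathrm{tw})}$ steps. If no flow of finite price is found, then by Lemma 1 there is no route. Otherwise, let $f$ be the flow found. Lemma 2 turns $f$ into a route of length at most $\gamma(f)$. By Lemma 1, every route has length at least $\gamma(f)$, so this route is a shortest one. ∎

## 3 Walking on Directed Graphs

Now let $G$ be a directed graph without loops or parallel arcs, whose underlying graph is connected. Opposite arcs are allowed, and routes must follow the directions of the arcs. Remark I and Lemma 3 hold with the same proofs.

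**Theorem 2** ([4], for closed routes). *Directed WRP can be solved deterministically in $n^{O(\mathrm{tw})}$ steps, where $\mathrm{tw}$ is the treewidth of the underlying undirected graph.*

*Proof.* By Remark I, we may lower all capacities to at most $k+1$. Put $M=n(k+1)+1$ and
$$d=M\cdot\mathbf 1_{\mathscr W}+\mathbf 1_t-(Mk+1)\mathbf 1_s.$$
Let $\mu(0)=0$. For $x\ne0$, let $\mu(x)\in\{1,\dots,M\}$ be congruent to $x$ modulo $M$. Define the prices from $\mu$ as in §2.2, using the given orientation.

Given a route, send $M(k-i)+1$ units along $P_i$. The resulting flow $f$ has $\partial f=d$, and its values lie between $0$ and $L=(k+1)(Mk+1)=n^{O(1)}$. An arc used by exactly $j$ of the paths has $\mu(f(e))=j$, because $j\le k+1<M$. So $\gamma(f)$ is at most the length of the route.

Conversely, let $\partial f=d$ and $\gamma(f)<\infty$, and let $H$ contain $\mu(f(e))\le c(e)\le k+1$ copies of each arc $e$. Summing $d$ outside the weak component of $s$, as in Lemma 2, shows that this component contains $t$ and all waypoints. For every vertex $v$, the number
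$$\operatorname{indeg}_H(v)-\operatorname{outdeg}_H(v)-\mathbf 1_t(v)+\mathbf 1_s(v)$$
is divisible by $M$, since $\mu(x)\equiv x$ and $d\equiv\mathbf 1_t-\mathbf 1_s\pmod M$. Its absolute value is at most $(n-1)(k+1)+1<M$, so it is zero. By the directed form of Euler's theorem, the component of $s$ has an Euler trail from $s$ to $t$. This trail is a route of length at most $\gamma(f)$.

We conclude with Lemma 3, exactly as in §2.4. ∎

## 4 Conclusion

With odd loads, one conservation equation per vertex replaces all the bookkeeping about how a walk crosses a separator. The algorithm for bounded treewidth then reduces to multiplying polynomials.

The cost of this simplicity is that flow values range over polynomially many integers, so we do not recover the fixed-parameter bound of [12]. Unless $\mathrm{FPT}=\mathrm{W}[1]$, improving Lemma 3 in its full generality cannot close this gap: the lemma also solves the directed problem, which is $\mathrm W[1]$-hard when parameterized by treewidth [4]. It would be interesting to find an equally short proof of the single-exponential bound for undirected graphs.
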